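# Maximally Contained Realizations in Ontology-Based Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access, a query over the data sources often has no exact counterpart over the ontology. One then looks for a maximally contained realization, also called a maximally sound abstraction. This is a union of conjunctive queries (UCQ) over the ontology that returns only correct answers and subsumes every other such UCQ. It need not exist, and we study whether its existence is decidable for source UCQs and GAV mappings. Call a mapping guarded if its head is unary or has two distinct variables that share a body atom. We show that existence is decidable for guarded mappings and DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ ontologies. It becomes undecidable with one unguarded mapping, even for the empty ontology. It is also undecidable for $\mathcal{ELI}$ ontologies, even when the mappings only rename relations. For guarded mappings and $\mathcal{ELHI}$ ontologies, one can nevertheless decide whether a given UCQ is a maximally contained realization, and hence compute one whenever it exists.

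## 1 Introduction

In ontology-based data access (OBDA), mappings translate source data into the vocabulary of an ontology, and users pose their queries in that vocabulary (Poggi et al. 2008). An organization that adopts OBDA usually already has queries over its sources and wants to carry them over. Lutz, Marti, and Sabellek (2018) determined when this is possible without loss. For UCQs and global-as-view (GAV) mappings, the existence of an equivalent target query, called a *realization*, is $\Pi^p_2$-complete in DL-Lite and 2ExpTime-complete in $\mathcal{ELHI}$.

Mappings drop information and ontologies merge it, so a realization often does not exist. The natural substitute is a target UCQ that returns no wrong answers and as many right ones as possible. Lutz et al. propose the study of these *maximally contained realizations* in their conclusion. We call them maximal realizations for short. They too can fail to exist, which raises two problems. The *existence problem* asks whether a source query has a maximal realization. The *verification problem* asks whether a given target UCQ is one.

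Maximal realizations have been studied as maximally sound rewritings or abstractions, in a line of work that starts with Cima (2017). Cima, Lenzerini, and Poggi (2019) give examples of non-existence. They also identify a setting in which existence is guaranteed, with RDFS-like ontologies and source queries that have no joins on quantified variables. Cima et al. (2022) pass to a richer target language based on disjunctive Datalog. Leclère, Mugnier, and Pérution-Kihli (2025) characterize maximally sound abstractions through maximum recoveries. To our knowledge, decidability of existence has remained open even for the empty ontology. That case is close to rewriting queries using disjunctive views (Duschka and Genesereth 1998), with maximality required only on data that the views can actually produce.

We prove four results. A mapping is *guarded* if its head is unary or has two distinct variables that occur together in a body atom. The rest of the body is unrestricted.

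1. Existence is decidable for guarded mappings and DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ ontologies, with arbitrary source UCQs.
2. Verification is decidable for guarded mappings and $\mathcal{ELHI}$ ontologies.
3. Existence is undecidable for the empty ontology and rooted source CQs, even when all mapping bodies are connected and only one mapping is unguarded.
4. Existence is undecidable for $\mathcal{ELI}$ ontologies and Boolean source UCQs, even when the mappings only rename relations.

Thus neither restriction in the first result can simply be dropped. In the last two settings, it is decidable whether an exact realization exists, but not whether a best approximation does.

Our algorithms use the theorem of Barsukov, Pinsker, and Rydval that containment and first-order rewritability are decidable for the logic GMSNP. That theorem does not apply directly. A target query can be unsound because of a match arbitrarily deep in the trees that the ontology generates, and GMSNP cannot describe such matches. Our main technical result says that *if a maximal realization exists*, then computably many trees of computable depth suffice. Its proof combines long zigzags, similar in spirit to the links of Larose, Loten, and Tardif (2007), with the sparse random structures of Feder and Vardi (1998). Three routine arguments are given in the appendix.

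## 2 Preliminaries

*Databases and Queries.* A database $D$ is a finite set of facts, and $\mathsf{adom}(D)$ is its set of constants. A *pointed database* $(D,\bar a)$ also has a tuple of constants. We identify conjunctive queries (CQs) with pointed databases, so answer variables may be repeated and need not occur in an atom. A UCQ is a finite, possibly empty, union of CQs of the same arity. We write $q(D)$ for the set of answers to $q$ on $D$. A CQ is *rooted* if each variable is connected to an answer variable.

*Ontology-Based Data Access.* A role is a role name $r$ or its inverse $r^-$. An $\mathcal{ELI}$ ontology is a finite set of inclusions between concepts built from $\top$ and concept names using $\sqcap$ and $\exists\rho$, for roles $\rho$. In $\mathcal{ELHI}$, role inclusions are also allowed. DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ restricts existential concepts to the form $\exists\rho.\top$. It also has negative inclusions, which we leave out until Appendix C.

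A GAV mapping has the form $\varphi\to A(x)$ or $\varphi\to r(x,y)$, where $\varphi$ is a conjunction of source atoms that contains the head variables. It is *guarded* if its head is unary, or if $x,y$ are distinct and occur together in an atom of $\varphi$. An OBDA specification $\mathcal S=(\mathcal O,M,\mathbf S)$ consists of an ontology, a finite set of GAV mappings, and a finite source schema. Applying the mappings to a source database $D$ gives the ABox $M(D)$. Target queries may use all names in $\mathcal O$ and in the mapping heads.

Fix a source UCQ $q_s$ of arity $k$. An *instance* is a pointed source database $(D,\bar a)$ with $\bar a\in\mathsf{adom}(M(D))^k$. It *satisfies* a target query if $\bar a$ is a certain answer to that query on $M(D)$ under $\mathcal O$.

**Definition 1.** A target UCQ is *sound* for $q_s$ if every instance $(D,\bar a)$ that satisfies it has $\bar a\in q_s(D)$. A sound UCQ $q_t$ is a *maximal realization* of $q_s$ if every instance that satisfies some sound UCQ also satisfies $q_t$.

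Sound UCQs are closed under union. It is therefore equivalent to require that no sound UCQ returns strictly more than $q_t$.

**Example 2.** Let $\mathcal O$ be empty, let $q_s=\exists xy\,(\mathsf{Red}(x)\wedge E(x,y)\wedge\mathsf{Blue}(y))$, and take the mappings

$$E(x,y)\to e(x,y),\qquad \mathsf{Red}(x)\to\mathsf{Node}(x),$$
$$\mathsf{Red}(x)\wedge P(x)\to\mathsf{Start}(x),\qquad \mathsf{Blue}(x)\wedge P(x)\to\mathsf{End}(x).$$

There is no exact realization, but $\exists xy\,(\mathsf{Node}(x)\wedge e(x,y)\wedge\mathsf{End}(y))$ is a maximal one. Now add $\mathsf{Blue}(x)\to\mathsf{Node}(x)$. Every nonempty $e$-path from $\mathsf{Start}$ through $\mathsf{Node}$ elements to $\mathsf{End}$ is then sound, and no maximal realization exists.

The ontology can have the same effect. Let $\mathcal O=\{A\sqsubseteq\exists r.\top,\ \exists r^-.\top\sqsubseteq A\}$, let the mappings copy $A$ and $r$, and let $q_s=\exists xy\,r(x,y)$. A CQ is sound iff it does not map to the infinite path generated by $A$. All directed cycles are sound, and no sound UCQ covers them all.

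*Universal Models.* We assume that concept inclusions have the forms

$$A\sqcap A'\sqsubseteq B,\qquad A\sqcap\exists\rho.A'\sqsubseteq B,\qquad A\sqsubseteq\exists\rho.B,$$

where $A,A',B$ are concept names or $\top$. This is achieved by introducing names equivalent to subconcepts. It does not affect our problems, since such a name can be replaced in a target query by the concept it stands for. We admit the empty interpretation.

Let $U(D)$ be the universal model of $\mathcal O$ and $M(D)$ given by the oblivious chase. Its elements are words $cw$, with *root* $c\in\mathsf{adom}(M(D))$ and *address* $w$, a sequence of inclusions. For $\alpha=(A\sqsubseteq\exists\rho.B)$, every element $v$ that satisfies $A$ has the child $v\alpha$, a $\rho$-successor satisfying $B$.

The *depth* of $cw$ is $|w|$. Elements of depth 0 are *named*, and the others are *anonymous*. The *type* $\mathsf{tp}(v)$ is the set of concept names true at $v$. Constants of $D$ that are not named get a special type $\mathsf{none}$. We write $T(v)$ for the subtree at $v$. The following properties are standard.

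- **(U1)** If $v$ and $v'$ have the same type, then $vw\mapsto v'w$ is an isomorphism from $T(v)$ to $T(v')$. A role fact involving an anonymous element joins a child and its parent. Role facts between named elements follow from $M(D)$ by role inclusions.
- **(U2)** Every homomorphism from $M(D)$ to a model of $\mathcal O$ extends to $U(D)$. Hence the certain answers are the named answers in $U(D)$. A homomorphism $f:D\to D'$ induces the homomorphism $cw\mapsto f(c)w$ from $U(D)$ to $U(D')$.
- **(U3)** Let the constants of an ABox be labelled with types so that each single fact has a type-preserving image in $M(D)$. Close the ABox under role inclusions, and give each constant its type and the tree for that type. The result is a model of $\mathcal O$.

Property (U3) holds because each inclusion concerns only one element or one edge.

*Guarded Programs.* A *guarded program* is a finite set of rules $\varphi\to\psi_1\vee\dots\vee\psi_m$ with $m\ge0$. The body $\varphi$ is a conjunction of source and auxiliary atoms. Each $\psi_i$ is an auxiliary atom whose variables occur together in an atom of $\varphi$. Rules may mention $k$ parameters, and bodies may equate parameters. The program *accepts* $(D,\bar a)$ if auxiliary facts can be added to $D$ so that all rules hold, with $\bar a$ as the parameters. The rejected pointed databases are closed under homomorphisms. Programs without parameters are the sentences of GMSNP.

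**Theorem 3** (Barsukov, Pinsker, and Rydval, Theorem 1.2). *It is decidable whether everything accepted by one guarded program is accepted by another. It is also decidable whether the class accepted by a guarded program is first-order definable.*

The original statement has no parameters. Appendix B shows how to remove them.

A UCQ under an $\mathcal{ELHI}$ ontology translates effectively into monadic disjunctive Datalog (Bienvenu et al. 2014). Unfold the mappings in the rule bodies and turn the goal rules into rules with empty head. This gives, for each target UCQ, a guarded program that rejects exactly the instances that satisfy it. In particular, soundness for any given source UCQ is decidable.

## 3 Characterizations

A sound query may return $\bar a$ only if the visible data cannot be explained by a source in which $\bar a$ is not an answer. We make this precise.

A *denial* of an instance $(D,\bar a)$ is a triple $(D',\bar a',h)$ such that $(D',\bar a')$ is an instance, $\bar a'\notin q_s(D')$, and $h:M(D)\to U(D')$ is a homomorphism with $h(\bar a)=\bar a'$. An instance is *deniable* if it has a denial, and *forced* otherwise. A number $n$ is a *bound* if every forced instance satisfies a sound CQ with at most $n$ variables.

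**Theorem 4.** *For GAV mappings and $\mathcal{ELHI}$ ontologies:*

1. *An instance is forced iff it satisfies a sound CQ. If $(D,\bar a)$ is forced, then the CQ $(M(D),\bar a)$ is sound.*
2. *A sound UCQ is a maximal realization iff every forced instance satisfies it.*
3. *A maximal realization exists iff a bound exists.*

*Proof.* The denials of $(D,\bar a)$ are exactly the counterexamples to soundness of $(M(D),\bar a)$, and $(D,\bar a)$ satisfies this CQ. Conversely, let $(D',\bar a',h)$ be a denial. By (U2), $(D',\bar a')$ satisfies every CQ that $(D,\bar a)$ satisfies, so none of them is sound. This proves Point 1, and Point 2 follows.

The disjuncts of a maximal realization give a bound. Given a bound $n$, the union of the finitely many sound CQs with at most $n$ variables is a maximal realization. ∎

## 4 Guarded Mappings in $\mathcal{ELHI}$: Bounding the Anonymous Part

A denial is *$(d,\ell)$-tame* if all elements in the image of $h$ have depth at most $d$, and the anonymous ones have at most $\ell$ different roots.

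**Theorem 5.** *Given a specification with guarded mappings and an $\mathcal{ELHI}$ ontology, and a source UCQ $q_s$, one can compute numbers $d$ and $\ell$ with the following property. If $q_s$ has a maximal realization, then every deniable instance has a $(d,\ell)$-tame denial.*

Throughout this section, we assume that $n\ge1$ is a bound. Let $\nu$ be the number of target atoms that can be formed from $n$ variables. The point of the theorem is that $d$ and $\ell$ do not depend on $n$.

We use the same strategy twice. We enlarge a deniable instance so that it still satisfies no sound CQ with at most $n$ variables. The larger instance is then deniable, and its denial yields a better denial of the original one.

**Lemma 6.** *One can compute $d$, independently of $n$, such that every deniable instance has a denial whose image has depth at most $d$.*

*Proof.* Let $(D,\bar a)$ be deniable.

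*Step 1: adding zigzags.* Consider a fact $e=r(a,b)$ of $M(D)$ with $a\ne b$. For $e$ and for each concept fact of $M(D)$ on $a$ or $b$, choose a mapping and a match that produce it. Take disjoint copies of the bodies of these mappings. Identify all head variables matched to $a$ with one variable $x$, and all those matched to $b$ with one variable $y$. Call the result $W_e(x,y)$. The matches combine into a homomorphism $\omega_e:W_e\to D$.

The *colour* of $e$ consists of $r$, the concept names asserted for $a$ and for $b$, the chosen mappings, and the function $\mathsf{tp}\circ\omega_e$. It determines $W_e$. A bound $\chi$ on the number of colours is computable from the specification.

Choose $L>n+\nu|M|$. For every ordered pair $e=r(a,b)$, $e'=r(a',b')$ of facts of the same colour, take constants

$$a=a_0,\ b_1,\ a_1,\ \dots,\ b_L,\ a_L=a',$$

all fresh except the two ends. Attach a copy of $W_e$ to each pair $(a_{i-1},b_i)$ and each pair $(a_i,b_i)$, using fresh constants for its other variables. Let $D^+$ be $D$ together with all these zigzags. Label the constants of $D$ with their types, and each copy of a variable $z$ with $\mathsf{tp}(\omega_e(z))$.

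The restriction of $D^+$ to any set of fewer than $L$ constants has a label-preserving homomorphism to $D$ that fixes the constants of $D$. Indeed, the set misses some $b_i$ in each zigzag. Map the part before $b_i$ by $\omega_e$ and the part after it by $\omega_{e'}$.

In particular, (U3) applies to $M(D^+)$ and gives a model $J$. Suppose that $(D^+,\bar a)$ satisfies a CQ with at most $n$ variables. Its match in $J$ meets the trees of at most $n$ named elements. These elements and the body matches that produce the facts among them involve fewer than $L$ constants. By the previous paragraph and (U1), the match transfers to $U(D)$ with the same answer. So the CQ is not sound. Since $n$ is a bound, $(D^+,\bar a)$ has a denial $(D',\bar a',h)$.

*Step 2: using the zigzags.* Let $v$ be an anonymous element of $U(D')$, with parent $v^-$. A role fact of $M(D)$ *lies below* $v$ if $h$ maps both its constants into $T(v)$. Let $\mathsf{Own}(v)$ be the set of those colours occurring in $M(D)$ all of whose facts lie below $v$. Let $\pi_v$ send each element of $T(v)$ to whichever of $v,v^-$ has the same depth parity.

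> $(*)$ If $e=r(a,b)$ lies below $v$ and its colour is not in $\mathsf{Own}(v)$, then $\pi_v\circ h$ preserves $e$ and all concept facts of $M(D)$ on $a$ and $b$.

To see this, take a fact $r(a',b')$ of the same colour that does not lie below $v$. The walk

$$h(a_0),\ h(b_1),\ h(a_1),\ \dots,\ h(a_L),\ h(b')$$

starts in $T(v)$ and leaves it. It first does so along the edge from $v$ to $v^-$, and every step up to that point changes the depth by one. Hence this edge is the image of a pair $(a_j,b_i)$ or $(a',b')$ whose first component is mapped to the depth parity of $h(a)$. In $M(D^+)$, that pair carries $r$ and the concept names of $a$ and $b$. This proves $(*)$.

*Step 3: folding.* Let $t$ be the number of sets of concept names. Call a constant of $M(D)$ *isolated* if it occurs in no role fact. By (U1), every type in $U(D')$ occurs at depth at most $t$. Isolated constants with anonymous images can be moved there, so we disregard isolated constants from now on.

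Let $Y$ be the finite set of anonymous $v$ such that $T(v)$ contains the image of a constant of $M(D)$. The *kind* of $v\in Y$ consists of its type, its depth parity, and $\mathsf{Own}(v)$. Let $\mu(v)$ be the largest number of different kinds on a downward path in $Y$ that starts at $v$. The sets $\mathsf{Own}$ can only shrink along such a path, so

$$\mu(v)\le d:=2t(\chi+1).$$

By induction on $\mu(v)$, we define $\varphi_v:Y\cap T(v)\to T(v)\cup\{v^-\}$ such that

- $\varphi_v(v)=v$;
- all values have depth less than $\mathrm{depth}(v)+\mu(v)$;
- $\varphi_v\circ h$ preserves every fact of $M(D)$ that $h$ maps into $T(v)$.

Let $v^*$ be a deepest element of $Y\cap T(v)$ of the same kind as $v$, and let $\iota:T(v^*)\to T(v)$ be the isomorphism from (U1). Each child $w\in Y$ of $v^*$ has $\mu(w)<\mu(v)$. Put $\varphi_v=\iota\circ\varphi_w$ on the subtrees of these children, and $\varphi_v=\pi_v$ elsewhere. Then $\varphi_v(v^*)=v=\iota(v^*)$, and the first two conditions hold.

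Facts mapped into $T(v^*)$ are preserved, by induction and because $\varphi_w(w)=w$. Any other role fact below $v$ has a colour outside $\mathsf{Own}(v^*)=\mathsf{Own}(v)$. On both its ends, $\varphi_v$ agrees with $\pi_v$, so $(*)$ applies. Any other concept fact mapped into $T(v)$ is either mapped to $v$ or concerns a constant of such a role fact, so it is preserved too.

Apply $\varphi_v$ for all $v\in Y$ of depth one, and leave named elements fixed. This gives the required denial of $(D,\bar a)$. ∎

A depth bound is not enough for a translation into GMSNP. Constants connected through anonymous images must share a root, and such identifications can propagate over any distance. To bound the number of roots, we need two tools.

Let $\kappa$ bound the number of variables in mapping bodies and in disjuncts of $q_s$. The *profile* of a constant $c$ in $(E,\bar b)$ is the set of source CQs with at most $\kappa$ quantified variables that have the answer $(\bar b,c)$ on $E$. In particular, it records whether $c=b_i$. For a given length of $\bar b$, the number of profiles has a computable bound.

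**Lemma 7.** *Let $E_0,\dots,E_j$ be copies of $(E,\bar b)$ that all share $\bar b$. Suppose each $E_i$ shares at most one further constant with the union of the earlier copies, and that this constant has the same profile in $E_i$ as in some earlier copy. Then every match of a CQ with at most $\kappa$ variables in $E_0\cup\dots\cup E_j$ can be changed into a match in $E_0$, without moving the variables already mapped into $E_0$.*

*Proof.* Use induction on $j$. If $E_j$ shares a further constant $c$, then the atoms mapped to facts of $E_j$ form a CQ in the profile of $c$. They can therefore be matched in an earlier copy, moving only variables whose images occur in no earlier copy. If $E_j$ shares no further constant, use its isomorphism with $E_0$. ∎

The second tool is a form of the random construction of Feder and Vardi (1998). Appendix A contains a proof.

**Lemma 8.** *Let $X$ be a finite nonempty set in which each element $c$ has a sort $\sigma(c)$. Let $\varepsilon>0$ and $g\ge1$. There are disjoint finite nonempty sets $V_\sigma$, one for each sort, and a family $F$ of injective maps $f$ on $X$ with $f(c)\in V_{\sigma(c)}$, such that:*

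1. *Any at most $g$ members of $F$ can be listed, starting with any prescribed one, so that the range of each meets the union of the earlier ranges in at most one point.*
2. *If $W_c\subseteq V_{\sigma(c)}$ and $|W_c|\ge\varepsilon|V_{\sigma(c)}|$ for all $c$, then some $f\in F$ has $f(c)\in W_c$ for all $c$.*

*Proof of Theorem 5.* Let $(D,\bar a)$ be deniable, and take a denial $(D',\bar a',h)$ of depth at most $d$. Let $X$ be the set of constants of $D$ outside $\bar a$. If $X$ is empty, the image of $h$ has no anonymous elements. So assume $p:=|X|>0$.

The sort of $c\in X$ consists of its profile in $(D,\bar a)$ and its type. If $c$ is named, the sort also records the address of $h(c)$ and the profile of the root of $h(c)$ in $(D',\bar a')$. The number of sorts has a computable bound $N$. Put $\ell=N+k$.

Apply Lemma 8 with $g=\nu+|M|$ and $\varepsilon=1/(2p+N+1)$. Extend each $f\in F$ by the identity on $\bar a$. For $G\subseteq F$, put $D_G=\bigcup_{f\in G}f(D)$.

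*Claim 1.* $M(D_G)=\bigcup_{f\in G}f(M(D))$.

A match of a mapping body uses at most $g$ copies. By guardedness, some body atom contains all head variables. List the copies starting with one that contains the image of this atom. Lemma 7 moves the match into that copy without changing the head fact. The other inclusion is immediate.

*Claim 2.* If $1\le|G|\le g$, then $(D_G,\bar a)$ is deniable.

List $G$ as $f_0,f_1,\dots$ according to Lemma 8. Take one copy $D'_i$ of $D'$ for each $f_i$, all sharing $\bar a'$. Suppose $f_i$ meets the earlier ranges in the point $f_i(c)=f_j(c')$, with $j<i$ and $c$ named. Then identify the root of $h(c)$ in $D'_i$ with the root of $h(c')$ in $D'_j$. These roots have the same profile. In particular, if one is in $\bar a'$, they already coincide.

By Lemma 7, $\bar a'$ is not an answer to $q_s$ on the union of the $D'_i$. The copies of $h$ agree on shared points, because both roots and addresses agree. By Claim 1 and (U2), they combine into a denial.

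*Claim 3.* $(D_F,\bar a)$ is deniable.

By Claim 1 and (U3), the union of the copies $f(U(D))$ is a model of $\mathcal O$ and $M(D_F)$. A match of a CQ with at most $n$ variables in this model uses at most $g$ copies. So it is a match in $U(D_G)$ for some $G$ as in Claim 2, and the CQ is not sound. The claim follows since $n$ is a bound.

By Lemma 6, $(D_F,\bar a)$ has a denial $(D'',\bar a'',h^*)$ of depth at most $d$. We now select a copy of $D$ on which $h^*$ uses few trees.

Let $\sigma$ be a sort of named constants. The *$\sigma$-weight* of a named element $u$ of $U(D'')$ is the fraction of $V_\sigma$ that $h^*$ maps into $T(u)$. By Point 2 of Lemma 8, less than an $\varepsilon$-fraction of $V_\sigma$ lies in no range. So the $\sigma$-weights sum to more than $1-\varepsilon$.

Call $\sigma$ *heavy* if some root $u_\sigma$ has $\sigma$-weight at least $\varepsilon$, and *light* otherwise. Assign the set $\{u_\sigma\}$ to every constant of heavy sort $\sigma$. To the constants of light sorts, assign pairwise disjoint sets of the remaining roots, as follows. Read these roots in any order. As soon as the roots read since the last cut have weight at least $\varepsilon$ for the sort of some waiting constant, give them to that constant and cut.

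Each such block has weight less than $2\varepsilon$ for every waiting constant. The weight initially available for a light sort exceeds $1-(N+1)\varepsilon=2p\varepsilon$. Hence every constant receives a block.

For named $c\in X$, let $W_c$ consist of the points of $V_{\sigma(c)}$ that $h^*$ maps into the trees assigned to $c$. For the other $c$, let $W_c=V_{\sigma(c)}$. Lemma 8 gives $f\in F$ with $f(c)\in W_c$ for all $c$. Then $h'=h^*\circ f$ gives a denial of $(D,\bar a)$ of depth at most $d$.

Suppose that $c$ has a light sort and $h'(c)$ is anonymous. If $c$ occurs in a role fact, then the other constant of that fact differs from $c$ and is mapped into the same tree. By the choice of the blocks, that constant is in $\bar a$, so the root is in $\bar a''$. Otherwise $c$ is isolated. For each light sort, send all such isolated constants to the image of one of them. Their concept facts are preserved because they have the same type. The anonymous images now have at most $N+k$ roots. ∎

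## 5 Verification and Existence for Guarded Mappings: Decidability

Call an ontology *rewritable* if the certain answers to every target UCQ are defined by a UCQ over the ABox. All DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ ontologies are rewritable (Artale et al. 2009).

**Theorem 9.** *For guarded mappings and source UCQs:*

1. *Verification is decidable for $\mathcal{ELHI}$ ontologies.*
2. *Existence is decidable for rewritable $\mathcal{ELHI}$ ontologies, and in particular for DL-Lite$^{\mathcal R}_{\mathsf{horn}}$.*

*In both cases, a maximal realization can be computed whenever one exists.*

We first express tame denials by a guarded program.

**Lemma 10.** *For guarded mappings, an $\mathcal{ELHI}$ ontology and a source UCQ, one can compute a guarded program $\Pi$ that rejects only instances and rejects every forced instance. If a maximal realization exists, then $\Pi$ rejects exactly the forced instances.*

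*Proof.* Take $d,\ell$ from Theorem 5 and a set $Z$ of $\ell$ fresh constants. A *position* is either the symbol $\mathsf{self}$ or a word $zw$, where $z\in Z$ and $w$ is an address of length at most $d$. For a constant $c$, put $\hat c=c$ if its position is $\mathsf{self}$, and $\hat c=zw$ if its position is $zw$. The program will guess positions, together with source data that generates the image $\hat\alpha$ of each fact $\alpha\in M(D)$.

*Generators.* There are two forms of image to consider. By (U1), no others occur in universal models.

(a) The image is a role fact $r(u,u')$ between named elements, possibly equal. Its generators are the bodies of mappings whose head, instantiated with $(u,u')$ or $(u',u)$, implies this fact by role inclusions. Head variables are distinct, so both instantiations are always possible.

(b) The image is a concept fact, or a role fact involving an anonymous element, and all its elements have the same root $u$. Write it as $\beta(u)$. Its generators form a finite set of pointed source databases $(G,x)$, attached with $x=u$, such that:

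- $\beta(x)$ holds in $U(G)$;
- whenever $\beta(u)$ holds in some $U(D')$, there is a generator in which the profile of $x$ is included in the profile of $u$ in $D'$.

Here profiles are taken with the empty tuple $\bar b$.

Such a set is computable. The fact $\beta(u)$ holds iff the type of $u$ includes one of a computable list of sets, so it is defined by a unary target UCQ. For each set $P$ of unary source CQs with at most $\kappa$ quantified variables, test whether this UCQ is sound for the union of all such CQs outside $P$. If it is not, find a counterexample by enumeration and take it as a generator.

*The program.* A *decoration* of a fact specifies positions for its arguments and a generator for its image. The possible decorations depend only on the relation name. Let $\Delta$ be a set of decorated facts that gives each constant only one position. Let $D_\Delta$ be the union of fresh copies of its generators, attached as described. By (U2), $c\mapsto\hat c$ maps the underlying facts homomorphically into $U(D_\Delta)$.

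Call $(\Delta,\bar a)$ *bad* if all $a_i$ occur in $\Delta$ and one of the following holds:

- some constant receives two positions;
- some $\hat a_i$ is anonymous;
- $(\hat a_1,\dots,\hat a_k)\in q_s(D_\Delta)$.

Badness is preserved by homomorphisms of decorated facts. Indeed, if positions are consistent in the target, then they are consistent in the domain, and the homomorphism induces one between the associated databases. Moreover, every bad set has a bad subset with at most $|q_s|+k+2$ facts, since a match of $q_s$ uses at most $|q_s|$ generators.

The program has an auxiliary relation $R^\gamma$ for each target relation $R$ and decoration $\gamma$. For every mapping $\varphi\to R(\bar x)$, it has the rule

$$\varphi\to\bigvee_\gamma R^\gamma(\bar x),$$

which is guarded because the mapping is. For every bad $(\Delta,\bar a)$ with at most $|q_s|+k+2$ facts, it has a rule with body $\Delta$ and empty head, in which $\bar a$ is read as the parameters.

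*Correctness.* If $(D,\bar a)$ is not an instance, decorate each fact of $M(D)$ in any way. This is possible with all positions $\mathsf{self}$. Some $a_i$ does not occur, so nothing bad arises and $\Pi$ accepts.

If $\Pi$ accepts an instance, choose one of the guessed decorations for each fact of $M(D)$. The resulting $\Delta$ is not bad, so $D_\Delta$ and $c\mapsto\hat c$ give a denial. Thus forced instances are rejected.

Finally, let $(D',\bar a',h)$ be a $(d,\ell)$-tame denial of $(D,\bar a)$. Name the roots of its anonymous images by elements of $Z$. Constants mapped into these trees get the corresponding positions, and all others get $\mathsf{self}$. Let $\pi$ send the elements of $Z$ in use to the roots they name, and each constant $c$ at position $\mathsf{self}$ to $h(c)$.

In case (a), choose a mapping that produces the $h$-image of the fact in $D'$. In case (b), choose a generator whose profile is included in that of $\pi(u)$. Then $\pi$ extends to a homomorphism into $D'$ on all generators of form (a). The part of a match of $q_s$ that lies in a generator of form (b) transfers to $D'$ by the profile inclusion. So $(\hat a_1,\dots,\hat a_k)\in q_s(D_\Delta)$ would imply $\bar a'\in q_s(D')$. Hence $\Delta$ is not bad, and $\Pi$ accepts. The last statement of the lemma now follows from Theorem 5. ∎

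*Proof of Theorem 9.* For Point 1, we claim that $q_t$ is a maximal realization iff it is sound and is satisfied by everything that $\Pi$ rejects. If $q_t$ is maximal, then $\Pi$ rejects only forced instances, and these satisfy $q_t$. The converse holds because $\Pi$ rejects all forced instances. Both conditions are decidable by Theorem 3. Enumerating candidates therefore finds a maximal realization whenever there is one.

For Point 2, first test whether the class rejected by $\Pi$ is first-order definable. If a maximal realization exists, this class consists of the instances that satisfy it. Rewriting it and unfolding the mappings then defines the class by a source UCQ. So if the test fails, answer no.

Suppose the test succeeds. A first-order definable class of finite structures that is closed under homomorphisms is definable by a UCQ (Rossman 2008). Hence there are $(D_1,\bar a_1),\dots,(D_m,\bar a_m)$ such that $\Pi$ rejects exactly the pointed databases to which one of them maps. We find such a list by enumeration, using the containment test of Theorem 3. Its members are rejected, so they are instances. Put

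$$q^*=\bigvee_{i=1}^m (M(D_i),\bar a_i).$$

Every forced instance is rejected and therefore satisfies $q^*$. If $q^*$ is sound, it is thus a maximal realization. Conversely, if a maximal realization exists, then all $(D_i,\bar a_i)$ are forced, and $q^*$ is sound by Theorem 4. So answer yes iff $q^*$ is sound. ∎

## 6 Existence for Unguarded Mappings: Undecidability

**Theorem 11.** *Existence is undecidable for the empty ontology and unary rooted source CQs, even if all mapping bodies are connected and only one mapping is unguarded.*

The unguarded mapping creates a grid, as do the views of Benedikt et al. (2020). On the grid we simulate a Datalog program that is bounded iff a Turing machine halts, in the tradition of Hillebrand et al. (1995). The additional difficulty is that a bound must cover all source databases, including those that supply only fragments of a grid through the other mappings. We make this harmless with an error concept.

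*Proof.* Take a deterministic Turing machine that starts on a blank one-way infinite tape and never leaves its left end. Let $C$ be the set of cell contents, which include the state when the head is present. Let $\square$ be the blank and $c_0$ the initial content of cell 0. Let $\delta:C^3\to C$ give the next content of a cell from its own content and those of its two neighbours, with cell $-1$ read as blank.

*The Datalog program.* Write $\mathsf{Next}(y,y')$ for $\mathsf{Succ}(y,y')\wedge\mathsf{Later}(y')$. The program $\Gamma$ has the following rules, for all $c,c',c''\in C$:

$$\begin{aligned}
&\mathsf{First}(x)\wedge\mathsf{First}(y)\to I_{c_0}(x,y)\\
&\mathsf{Later}(x)\wedge\mathsf{First}(y)\to I_\square(x,y)\\
&\mathsf{First}(x)\wedge\mathsf{Succ}(x,x'')\wedge\mathsf{Next}(y,y')\wedge I_c(x,y)\wedge I_{c''}(x'',y)\to I_{\delta(\square,c,c'')}(x,y')\\
&\mathsf{Succ}(x',x)\wedge\mathsf{Succ}(x,x'')\wedge\mathsf{Next}(y,y')\wedge I_{c'}(x',y)\wedge I_c(x,y)\wedge I_{c''}(x'',y)\to I_{\delta(c',c,c'')}(x,y')\\
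&I_c(x,y)\wedge\mathsf{Last}(y)\to\mathsf{goal}\\
&I_c(x,y)\to\mathsf{goal}\qquad\text{if $c$ contains the halting state.}
\end{aligned}$$

Let $B_m$ consist of $\mathsf{First}(0)$ and $\mathsf{Next}(i-1,i)$ for $1\le i\le m$. On $B_m$, the program derives $I_c(i,j)$ iff $i+j\le m$ and cell $i$ has content $c$ at time $j$.

Suppose the machine halts at time $t$. Then $B_{2t}$ derives $\mathsf{goal}$. Any derivation of height greater than $2t+2$ contains a homomorphic image of $B_{2t}$, along the second arguments of its facts. So every database that derives $\mathsf{goal}$ has a subset of bounded size that does so.

Suppose the machine does not halt. Then $B_m\cup\{\mathsf{Last}(m)\}$ derives $\mathsf{goal}$, but no longer does so after any one constant is deleted.

*The source query.* The source schema contains $\mathsf{First}$, $\mathsf{Later}$, $\mathsf{Last}$, $\mathsf{Succ}$, a binary $H$, a unary $\mathsf{Mark}$, and a binary $P_K$ for each $K\subseteq C$. A *violation query*, with answer variable $z$, is obtained from a rule of $\Gamma$ as follows:

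- Replace each body atom $I_c(u,v)$ by some $P_K(u,v)$ with $c\in K$.
- If the head is $I_c(u,v)$, add to the body some $P_K(u,v)$ with $c\notin K$.
- Drop the head, and add $H(z,u)$ for each variable $u$ of the rule.

Let $u_1(z),\dots,u_j(z)$ be all violation queries together with $\exists x\,(H(z,x)\wedge\mathsf{Mark}(x))$. Let $u(z)$ be their union. We turn it into a CQ by a standard disjunction gadget, using a further source relation $\mathsf{Sel}$:

$$\mathsf{Pad}(z)=\exists\bar y\ \bigwedge_{i=1}^j\big(u_i(y_i)\wedge\mathsf{Sel}(z,y_1,\dots,y_{i-1},z,y_{i+1},\dots,y_j)\big),$$
$$q_s(z)=\mathsf{Pad}(z)\wedge\exists\bar w\,\Big(\mathsf{Sel}(z,\bar w)\wedge\bigwedge_{i=1}^j u_i(w_i)\Big).$$

Then $\mathsf{Pad}(a)\wedge u(a)$ implies $q_s(a)$. Conversely, if all facts $\mathsf{Sel}(a,\dots)$ belong to a fresh copy of $\mathsf{Pad}(a)$, then $q_s(a)$ implies $u(a)$.

*The mappings.* They copy $\mathsf{First}$, $\mathsf{Later}$, $\mathsf{Last}$, $\mathsf{Succ}$ and $H$. For all $K\subseteq C$ and all violation queries $v$, they also contain

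$$\begin{aligned}
H(z,x)\wedge H(z,y)\wedge\mathsf{Mark}(x)\wedge\mathsf{Mark}(y)&\to r(x,y)\\
P_K(x,y)&\to r(x,y)\\
v(z)&\to\mathsf{Err}(z)\\
H(z,x)\wedge\mathsf{Mark}(x)\wedge H(z,y)\wedge H(z,y')\wedge P_K(y,y')&\to\mathsf{Err}(z)\\
\mathsf{Pad}(z)&\to\mathsf{Ok}(z).
\end{aligned}$$

Only the first of these is unguarded. For an instance $(D,a)$, let $X$ be the set of marked $H$-successors of $a$.

*Claim.* $(D,a)$ is forced iff $\mathsf{Ok}(a)\in M(D)$ and, in addition, $\mathsf{Err}(a)\in M(D)$ or the restriction of $D$ to $X$ derives $\mathsf{goal}$.

For "if", suppose $(D',a',h)$ is a denial. From $\mathsf{Ok}(a')$ we get $\mathsf{Pad}(a')$, so $u(a')$ fails in $D'$. Every body that produces $\mathsf{Err}(z)$ implies $u(z)$. Hence $\mathsf{Err}(a)\notin M(D)$, and so $\mathsf{goal}$ is derived on $X$.

The elements of $h(X)$ are $H$-successors of $a'$, so none of them is marked. For $x,y\in X$, the fact $r(h(x),h(y))$ therefore comes from some $P_K$. No violation query holds at $a'$. By induction on derivations, if $I_c(x,y)$ is derived on $X$, then $c\in K$ for every fact $P_K(h(x),h(y))$ of $D'$. The rule that derives $\mathsf{goal}$ now gives a violation at $a'$, a contradiction.

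For "only if", note that $a\notin q_s(D)$ when $\mathsf{Ok}(a)\notin M(D)$, so that $D$ itself gives a denial. It remains to find a denial when $\mathsf{Err}(a)\notin M(D)$ and $\mathsf{goal}$ is not derived on $X$. We first construct a database $E$ in which $u(a)$ fails and such that $M(E)$ contains all facts of $M(D)$, except possibly the $\mathsf{Ok}$-facts.

If $X=\emptyset$, take $E=D$. Otherwise, since $\mathsf{Err}(a)$ is absent, no $P_K$-fact joins $H$-successors of $a$. The $r$-facts among these successors are then exactly those on $X\times X$. Let $E$ consist of:

- the facts of $D$ over the copied relations;
- for each $r(x,y)\in M(D)$, the fact $P_K(x,y)$, where $K$ is the set of all $c$ such that $I_c(x,y)$ is derived on $X$;
- for each $\mathsf{Err}(b)\in M(D)$, a fresh copy of a violation query with $z=b$.

As $b\ne a$, the last facts neither give $a$ new $H$-successors nor add facts among the old ones. Every variable of a rule of $\Gamma$ occurs in an $I_c$-atom, so a violation at $a$ would lie within $X$. There is none, because the derived facts are closed under the rules and do not include $\mathsf{goal}$. Nothing is marked in $E$, so $u(a)$ fails.

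In both cases, delete all $\mathsf{Sel}$-facts from $E$ and attach a fresh copy of $\mathsf{Pad}$ to each constant of $D$. This produces all $\mathsf{Ok}$-facts and leaves $q_s(a)$ false. With the identity map, we obtain a denial. This proves the claim.

If the machine halts, the claim shows that every forced instance contains a forced instance of bounded size. By Theorem 4, a maximal realization exists.

If it does not halt, take for $m\ge1$ the database $B_m\cup\{\mathsf{Last}(m)\}$. Add $H(a,i)$ and $\mathsf{Mark}(i)$ for $0\le i\le m$, and a fresh copy of $\mathsf{Pad}(a)$. This instance is forced. A match of a CQ with at most $m$ variables misses some $i\in\{0,\dots,m\}$, and it survives the deletion of $i$ from the source. By the claim, the resulting instance is deniable, so the CQ is not sound. Hence no bound exists. ∎

## 7 Existence in $\mathcal{ELI}$: Undecidability

A *renaming* is a mapping $R(\bar x)\to R'(\bar x)$ with distinct variables $\bar x$. Renamings are guarded.

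**Theorem 12.** *Existence is undecidable for $\mathcal{ELI}$ ontologies and Boolean source UCQs, even if all mappings are renamings.*

The ontology will generate two trees, one for each half of a Turing machine tape. A path that fits into both trees is a genuine run. A bound will fail to exist exactly when there are arbitrarily long such paths.

*Proof.* Consider a deterministic Turing machine with a two-way infinite tape, whose head moves in every step. It is *immortal* if it runs forever from some configuration, with arbitrary tape contents. Immortality is undecidable (Hooper 1966). If the machine is not immortal, then by König's lemma there is $t\ge1$ such that no configuration admits $t$ steps. Hillebrand et al. (1995) use the same problem for Datalog boundedness.

A *label* $\tau=(u,p,v,w)$ lists the symbol left of the head, the state, the scanned symbol, and the symbol right of the head. Suppose that in state $p$ on $v$, the machine writes $v'$ and enters $p'$.

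- If it moves right, put $\rho_\tau=r$ and $\tau\vdash(v',p',w,w')$ for every symbol $w'$.
- If it moves left, put $\rho_\tau=r^-$ and $\tau\vdash(u',p',u,v')$ for every symbol $u'$.

The mappings copy $r$, $\mathsf{Start}$, $\mathsf{End}$ and $\mathsf{Seed}$. For each label $\tau$, they rename both $\mathsf{In}_\tau$ and $\mathsf{Out}_\tau$ to $N_\tau$. The source query is the union of the Boolean CQs

$$\mathsf{Start}(x)\wedge\mathsf{Out}_\tau(x),\qquad \mathsf{In}_\tau(x)\wedge\mathsf{End}(x),$$
$$\mathsf{In}_\tau(x)\wedge\rho_\tau(x,y)\wedge\mathsf{Out}_{\tau'}(y)\quad(\tau\vdash\tau').$$

The ontology contains the following inclusions, for all labels $\tau=(u,p,v,w)$, all $\tau'$ with $\tau\vdash\tau'$, and all symbols $u',w'$:

$$\begin{aligned}
\mathsf{Start}\sqcap N_\tau&\sqsubseteq F_\tau & N_{\tau'}\sqcap\exists\rho_\tau^-.F_\tau&\sqsubseteq F_{\tau'}\\
\mathsf{End}\sqcap N_\tau&\sqsubseteq B_\tau & N_\tau\sqcap\exists\rho_\tau.B_{\tau'}&\sqsubseteq B_\tau\\
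\mathsf{Seed}&\sqsubseteq\exists s.L_\square & \mathsf{Seed}&\sqsubseteq\exists s.R_\square\\
L_u&\sqsubseteq\exists r.L_{u'} & R_w&\sqsubseteq\exists r^-.R_{w'}\\
L_u&\sqsubseteq\mathsf{Start}\sqcap N_\tau\sqcap F_\tau\sqcap B_\tau & R_w&\sqsubseteq\mathsf{End}\sqcap N_\tau\sqcap F_\tau\sqcap B_\tau.
\end{aligned}$$

Each seed generates a *left tree*, which does not contain $\mathsf{End}$, and a *right tree*, which does not contain $\mathsf{Start}$. They are attached by $s$ and have no effect on the types of named elements.

A *track* in $M(D)$ is a sequence of constants $x_0,\dots,x_m$ with labels $\tau_0\vdash\dots\vdash\tau_m$ such that $M(D)$ contains $\mathsf{Start}(x_0)$, $\mathsf{End}(x_m)$, all $N_{\tau_i}(x_i)$, and $\rho_{\tau_i}(x_i,x_{i+1})$ for $i<m$. A named element satisfies $F_\tau\sqcap B_\tau$ iff it occurs on a track with label $\tau$.

If $M(D)$ has a track, then $q_s$ holds in $D$. Otherwise, induction would give $\mathsf{In}_{\tau_i}(x_i)$ for all $i$, which makes $q_s$ true at $x_m$.

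If $M(D)$ has no track, then $D$ is deniable. Replace its $\mathsf{In}$- and $\mathsf{Out}$-facts so that each $N_\tau(x)$ comes from $\mathsf{In}_\tau(x)$ if $F_\tau(x)$ is derived, and from $\mathsf{Out}_\tau(x)$ otherwise. This preserves the ABox and makes $q_s$ false.

Given a track, let $q_{i,j}$ be the Boolean CQ with distinct variables $y_i,\dots,y_j$ and the following atoms:

- $N_{\tau_l}(y_l)$, $F_{\tau_l}(y_l)$ and $B_{\tau_l}(y_l)$ for $i\le l\le j$;
- $\rho_{\tau_l}(y_l,y_{l+1})$ for $i\le l<j$;
- $\mathsf{Start}(y_0)$ if $i=0$, and $\mathsf{End}(y_m)$ if $j=m$.

These CQs all hold in $U(D)$. If $q_{i,j}$ is not sound, it matches in some $U(D')$ where $M(D')$ has no track. The match then avoids named elements, and so it lies within a single left or right tree. In particular, $q_{0,m}$ is sound. Thus $D$ is forced iff $M(D)$ has a track.

*Claim.* If $q_{i,j}$ matches in both a left tree and a right tree, then some configuration admits $j-i$ steps.

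Read the symbols on the branch to the image of $y_l$ in the left tree as a stack, and do the same in the right tree. The tops of these stacks are the left and right symbols of $\tau_l$. A right move goes to a child in the left tree and to the parent in the right tree. By the definition of $\vdash$, it pushes the written symbol onto the left stack and pops the new scanned symbol from the right stack. Left moves are symmetric. The stacks, padded with blanks, together with the states and scanned symbols, thus form a run. This proves the claim.

Suppose the machine is not immortal. We show that $t+2$ is a bound. Take a forced $D$ and a track with $m$ steps. If $m\le t+1$, use $q_{0,m}$. Otherwise consider the CQs $q_{i,i+t+1}$ for $0\le i\le m-t-1$, and suppose that none is sound. The first matches in a left tree, and the last does not. So there is $i$ such that $q_{i,i+t+1}$ matches in a left tree and $q_{i+1,i+t+2}$ matches in a right tree. Their common part $q_{i+1,i+t+1}$ matches in both. By the claim, this contradicts the choice of $t$.

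Suppose the machine is immortal. For each $m$, take a run of $m$ steps, with labels $\tau_0,\dots,\tau_m$. Let $D$ produce just the corresponding track, on distinct constants $x_0,\dots,x_m$. Then $D$ is forced.

Fix a cell to the left of all visited cells. Map $x_i$ to the node of a left tree whose address spells the tape at time $i$, from this cell up to the left neighbour of the head. This preserves all facts of $U(D)$ except $\mathsf{End}(x_m)$. Symmetrically, there is a map into a right tree that preserves all facts except $\mathsf{Start}(x_0)$.

A match in $U(D)$ of a CQ with at most $m$ variables misses some $x_i$. Send the part before $x_i$ into the left tree and the part after it into the right tree. The CQ then holds in $U(\{\mathsf{Seed}(c)\})$, while $q_s$ is false on this source. So it is not sound, and no bound exists. ∎

**Corollary 13.** *For guarded mappings and $\mathcal{ELI}$ or $\mathcal{ELHI}$ ontologies, existence is recursively enumerable but undecidable. No computable function of the input bounds the size of a smallest maximal realization.*

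*Proof.* Verification is decidable by Theorem 9. This gives recursive enumerability. Together with a computable size bound, it would also decide existence, contradicting Theorem 12. ∎

## 8 Conclusion

For guarded mappings and DL-Lite$^{\mathcal R}_{\mathsf{horn}}$, one can decide whether a source UCQ has a best sound approximation by a target UCQ, and compute it if so. One unguarded mapping makes existence undecidable, and so does the passage to $\mathcal{ELI}$.

Several questions remain. We have not determined the complexity of the decidable cases. Existence for guarded mappings and $\mathcal{EL}$ is open, because our reduction needs inverse roles to read the same edge as a push in one tree and a pop in the other. It also needs a source query that is not rooted. Finally, our decidability results do not cover mapping heads of the form $r(x,x)$, or verification for unguarded mappings.

## Appendix

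### A Proof of Lemma 8

Let $p=|X|$, and let all $V_\sigma$ have size $m$. Draw $Km$ sort-respecting maps independently and uniformly, where $K=\lceil16p\,\varepsilon^{-p}\rceil$.

For fixed sets $W_c$ as in Point 2, the expected number of maps with $f(c)\in W_c$ for all $c$ is at least $16pm$. By the Chernoff bound, there are fewer than $8pm$ such maps with probability at most $e^{-2pm}$. There are at most $2^{pm}$ choices of the sets. So, with probability tending to one, every choice has at least $8pm$ such maps.

Consider the bipartite incidence graph between the drawn maps and the points in their ranges. There are $O(m^{2j})$ potential cycles through $j$ maps, and each is present with probability $O(m^{-2j})$. A map fails to be injective with probability $O(1/m)$. Hence the expected number of non-injective maps and of cycles through at most $g$ maps is bounded independently of $m$.

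For large $m$, some outcome has the first property and fewer than $m$ of these defects. Delete one map for each defect. Point 2 still holds. The incidence graph of any at most $g$ remaining maps is a forest. Listing the maps in breadth-first order, component by component, gives Point 1. ∎

### B Parameters in Theorem 3

Distinguish finitely many cases, according to the equalities among the parameters and the source facts that mention only parameters. In each case, remove the parameters from the domain. Introduce a relation for every way of filling some, but not all, positions of an original relation with parameters.

Instantiate each rule in all ways by replacing variables with parameters, and translate its atoms accordingly. Guardedness is preserved. Auxiliary atoms that mention only parameters become propositions, and trying all their truth values gives a finite disjunction of GMSNP sentences. Such a disjunction is again in GMSNP: rename variables and auxiliary relations apart, and distribute it over the clauses.

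The encoding is first-order interpretable in both directions. So containment and first-order definability hold iff they hold in each case.

### C Negative Inclusions in DL-Lite

When $\mathcal O$ has negative inclusions, we follow the usual convention that Definition 1 ranges over the sources $D$ for which $M(D)$ is consistent with $\mathcal O$. Let $\mathcal O^+$ be the positive part of $\mathcal O$. Let $q_\bot$ be the Boolean target UCQ that describes the violations of the negative inclusions. Rewriting it under $\mathcal O^+$ and unfolding the mappings gives a source UCQ $u_\bot$ that holds exactly on the inconsistent sources. Add $k$ unconstrained answer variables to both queries.

On consistent sources, $\mathcal O$ and $\mathcal O^+$ give the same certain answers. Hence $q_t$ is sound for $q_s$ under $\mathcal O$ iff it is sound for $q_s\vee u_\bot$ under $\mathcal O^+$. The query $q_\bot$ is sound in the latter sense and is satisfied by exactly the inconsistent instances.

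It follows that $q_t$ is a maximal realization of $q_s$ under $\mathcal O$ iff $q_t\vee q_\bot$ is a maximal realization of $q_s\vee u_\bot$ under $\mathcal O^+$. Every maximal realization of the latter kind remains one when $q_\bot$ is added. So existence and verification both reduce to the positive case, and Theorem 9 covers full DL-Lite$^{\mathcal R}_{\mathsf{horn}}$.
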